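\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Distributions and constraints with prescribed quantization errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The uniform distribution on a unit interval has quadratic quantization errors $V_n=1/(12n^2)$. We ask how much of a distribution on a segment, or of a constraint, is determined by its errors. We solve this inverse problem near the uniform distribution, in a Sobolev topology. There the errors, together with the errors for sets required to contain one endpoint, form a system of independent coordinates on the space of densities. Consequently, an infinite-dimensional family of positive $C^\infty$ densities satisfies $V_n=1/(12n^2)$ for every $n$. For a uniform distribution on a segment, there are likewise smooth curved constraints with exactly the errors of a straight one. Near every positive smooth density on a compact interval, there are families of arbitrarily large dimension whose members share all their errors. Among log-concave densities, however, the errors characterize the uniform distribution.
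\end{abstract}
\maketitle

\section{Introduction}

Let $P$ be a Borel probability measure on $\R^2$ with finite second moment, and let $S\subseteq\R^2$ be a nonempty closed set, called the \emph{constraint}. The \emph{$n$th constrained quantization error} is
\[
V_n=\inf\Big\{\int\min_{p\in\alpha}|x-p|^2\,dP(x):\ \alpha\subseteq S,\ 1\le\operatorname{card}(\alpha)\le n\Big\},
\]
and $V_\infty=\lim_n V_n$. This notion is due to Pandey and Roychowdhury \cite{PR1}. The choice $S=\R^2$ gives the classical unconstrained errors \cite{GL}. For a distribution on an interval, we write $V_n^*$ for the unconstrained error when one of the $n$ points must be the right endpoint. This is a conditional quantization error in the sense of \cite{PR2}.

Biteng, Caguiat, Deb, Roychowdhury and Vela Villanueva \cite{BCDRV} studied the uniform distribution on the side $OA$ of the triangle with vertices $O(0,0)$, $A(2,0)$, $B(1,\sqrt3)$. Their computations give
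\begin{equation}\label{exact}
V_n=1+\frac1{12n^2}\quad(S=OB),\qquad V_n=\frac14+\frac1{12n^2}\quad(S=OB\cup AB,\ n\text{ even});
\end{equation}
see the proof of Lemma~3.5 and Corollary~3.10 there. Thus the asymptotic law $V_n-V_\infty\sim Qn^{-2}$, which defines the quantization coefficient $Q$, holds with no error term. It is natural to ask whether such exactness forces a uniform distribution and straight sides. More generally, which sequences are quantization errors, and what do they determine?

In Section~\ref{sec3} we turn the conditions for an optimal set into a system of two differential equations, valid for every $n$. In Section~\ref{sec4} we use this system to show that the map from densities to errors is, in suitable coordinates, a linear isomorphism plus a smoothing map. This gives the main result, Theorem~\ref{main}. Section~\ref{sec5} draws the following consequences. Densities are taken on compact intervals of unspecified length, up to translation.
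\begin{itemize}
\item Near the uniform density, the sequences $(V_n)$ and $(V_n^*)$ can be prescribed independently in an explicit sequence space, and together they determine the density. Among symmetric densities near the uniform one, $(V_n)$ alone does so.
\item An infinite-dimensional family of positive $C^\infty$ densities, some strictly decreasing, has unconstrained errors $V_n=1/(12n^2)$ for all $n\ge1$.
\item Infinitely many smooth curved arcs issuing from $O$ satisfy the first formula in \eqref{exact} for all $n\ge1$.
\item The map from positive smooth densities to $(V_n)$ is nowhere locally injective.
\end{itemize}
In Section~\ref{sec6} we show that every nonuniform log-concave density has $V_n<Qn^{-2}$ for all $n$. In that class, exactness does force uniformity.

Work on the direct problem has concentrated on the leading term; see \cite{PD,GL}, and \cite{Q,BP} for recent results on constraints and Bregman distortions. Liu and Pag\`es \cite{LP} recover a distribution from the distortions of \emph{all} sets of a given size, whereas we retain only the minimum for each size. Our local theorem is modeled on Borg's two-spectra theorem \cite{Bo} and on the isospectral sets of \cite{PT}. The exact examples are analogous to Guillemin's Zoll surfaces \cite{Gu}.

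The closest techniques come from billiards. Expansions in powers of $n^{-2}$ for extremal polygons appear in \cite{MM,Ta}. De Simoi, Kaloshin and Wei \cite{DKW} excluded nontrivial isospectral deformations of symmetric, nearly circular tables by studying an operator like the one in Lemma~\ref{linear}. Here we prove existence and uniqueness for the nonlinear problem. Our differential system is an analogue of the Pr\"ufer transformation. For other connections between approximation and nonlinear spectra, see \cite{BT}.

\begin{remark}
The distortion is quadratic throughout, and the distribution is carried by a line. The uniqueness statements for densities that are not log-concave are local. The constraint $OB\cup AB$ is not covered; see Remark~\ref{atom}.
\end{remark}

\section{Preliminaries}

\emph{Smooth} means $C^\infty$ up to the endpoints. For $m\ge1$, let $H^m$ be the Sobolev space on $[0,1]$. We identify a function $b$ with its sine coefficients $b_N=\int_0^1b(t)\sin(\pi Nt)\,dt$, $N\ge1$. Then $b\in H^m$ if and only if
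\begin{equation}\label{seq}
b_N=\sum_{j\text{ odd},\ j\le m}c_j(N)N^{-j}+N^{-m}r_N,\qquad (r_N)\in\ell^2,
\end{equation}
where $c_j(N)$ depends only on the parity of $N$. Necessity follows by integrating by parts $m$ times. For sufficiency, the $c_j$ encode $b^{(j-1)}(0)$ and $b^{(j-1)}(1)$, which can be matched by a polynomial, and the remaining sine series converges in $H^m$. We use the equivalent norm
\[
\|b\|_m=\max_{j,N}|c_j(N)|+\|r\|_{\ell^2}.
\]
The projection $\Pi b(t)=\frac12(b(t)-b(1-t))$ keeps the coefficients of even index and has norm one.

\begin{note}\label{shape}
Let $f$ be a positive $C^1$ function on $[0,L]$ and put $Z=\int_0^Lf^{1/3}$. Let $X:[0,1]\to[0,L]$ be the inverse of $x\mapsto Z^{-1}\int_0^xf^{1/3}$, the classical companding map \cite{PD}. We call $a=X''/X'$ the \emph{shape} of $f$, and we call $f$ a \emph{weight} if $a\in H^2$.

The data $a\in H^2$, $Z>0$, $L>0$ are arbitrary and determine $f$. Indeed, with $u(t)=\int_0^ta$,
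\begin{equation}\label{recover}
X'=\frac{Le^u}{\int_0^1e^u},\qquad f(X)=\frac{Z^3}{X'^3},\qquad \int_0^Lf=\frac{Z^3}{L^2}\Big(\int_0^1e^u\Big)^2\int_0^1e^{-2u}.
\end{equation}
In particular, each pair $(a,Z)$ belongs to exactly one probability density. The weight is constant if and only if $a=0$, smooth if and only if $a$ is smooth, and symmetric about $L/2$ if and only if $\Pi a=a$.
\end{note}

Fix $\sigma\in\{0,1\}$. Given nodes $0=x_0\le\dots\le x_N=L$, call $x_j$ a \emph{center} if $\sigma+j$ is even and a \emph{boundary} otherwise. Let $p_i$ be the center among $x_{i-1},x_i$, and define
\begin{equation}\label{W}
W_N^\sigma(f)=\min\sum_{i=1}^N\int_{x_{i-1}}^{x_i}(x-p_i)^2f(x)\,dx,
\end{equation}
the minimum being taken over the nodes. Interior boundaries are best placed midway between centers. Hence the unconstrained errors of a probability density $f$ are
\begin{equation}\label{VW}
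V_n=W_{2n}^1(f),\qquad V_n^*=W_{2n-1}^1(f).
\end{equation}

The case $\sigma=0$ describes constraints. The convex function in the next proof is Asplund's \cite{A}.

\begin{prop}\label{recip}
Let $P$ be uniform on $[0,L]\times\{0\}$, and put $D(x)=\operatorname{dist}((x,0),S)^2$. Suppose that $D\in C^2[0,L]$ and that $w=1-D''/2$ is a weight. Then
\[
V_n=\frac1L\int_0^LD+\frac1LW_{2n}^0(w).
\]
Conversely, every smooth function $D$ with $D''<2$ and $D'^2\le4D$ arises from the constraint
\begin{equation}\label{arc}
S_D=\Big\{\Big(x-\tfrac12D'(x),\ \sqrt{D(x)-\tfrac14D'(x)^2}\Big):0\le x\le L\Big\}.
\end{equation}
\end{prop}

\begin{proof}
The function
\[
\varphi(x)=\tfrac12(x^2-D(x))=\max_{p\in S}\big(\langle(x,0),p\rangle-\tfrac12|p|^2\big)
\]
has $\varphi''=w$. Each $p\in S$ gives an affine minorant of $\varphi$, which on $[0,L]$ lies below the tangent at some point of $[0,L]$. Each such tangent comes from a point of $S$: take a nearest point in the interior, and a limit at the endpoints. So it suffices to consider tangents.

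Use the tangent at $x_{2i-1}$ on $[x_{2i-2},x_{2i}]$. The excess of the squared distance over $D$ has integral
\[
2\int_{x_{2i-2}}^{x_{2i}}\int_{x_{2i-1}}^x(x-z)w(z)\,dz\,dx
=\int_{x_{2i-2}}^{x_{2i-1}}(z-x_{2i-2})^2w\,dz+\int_{x_{2i-1}}^{x_{2i}}(z-x_{2i})^2w\,dz.
\]
Summing and minimizing proves the formula.

For the converse, the squared distance from $(z,0)$ to the point of $S_D$ with parameter $x$ is $D(x)+D'(x)(z-x)+(z-x)^2$. This is at least $D(z)$, with equality at $x=z$.
\end{proof}

We call $w$ the \emph{weight of the constraint}. We call $S_D$ a \emph{regular arc} if $D$ is smooth, $D''<2$ and $D'^2<4D$.

\section{Optimal sets of points and a phase equation}\label{sec3}

Fix $\sigma$ and a weight $f$ with shape $a$. Given nodes as in \eqref{W}, define, on the interval $X^{-1}[x_{i-1},x_i]$,
\begin{equation}\label{y}
y(t)=\frac{X(t)-p_i}{X'(t)}=\int_{X^{-1}(p_i)}^te^{u(s)-u(t)}\,ds,\qquad\text{so that}\quad y'=1-ay.
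\end{equation}
The sum in \eqref{W} equals $Z^3\int_0^1y^2$. We may therefore define $\lambda_N(a)>0$, depending only on the shape, by
\begin{equation}\label{lambda}
W_N^\sigma(f)=\frac{Z^3}{3\lambda_N(a)^2}.
\end{equation}
For $a=0$ equal spacing is optimal, so $\lambda_N(0)=N$. Comparing \eqref{y} for two shapes, with the same nodes in the variable $t$, gives
\begin{equation}\label{crude}
|\log\lambda_N(a)-\log\lambda_N(\tilde a)|\le\|a-\tilde a\|_{L^1}.
\end{equation}

Let $G$ be the $2$-periodic function with $G(Y)=\frac12(Y^3-Y)$ on $[-1,1]$. It is odd, $G'$ is Lipschitz, and $|G'|\le1$.

\begin{prop}\label{phase}
Each minimizer in \eqref{W} gives Lipschitz functions $\theta$ and $\omega>0$ on $[0,1]$ such that
\begin{equation}\label{ode}
\theta'=\omega+3aG(\theta),\qquad\omega'=a\omega G'(\theta),\qquad\theta(0)=\sigma,\quad\theta(1)=\sigma+N,
\end{equation}
and
\begin{equation}\label{value}
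\lambda_N(a)^{-2}=\int_0^1\omega^{-2}.
\end{equation}
If $\delta\in H^2$ and $\tau\mapsto\lambda_N(a+\tau\delta)$ is differentiable at $0$, its derivative there is
\begin{equation}\label{deriv}
d_N(a;\delta):=-3\lambda_N(a)^3\int_0^1\delta\,G(\theta)\,\omega^{-3}.
\end{equation}
\end{prop}

\begin{proof}
Adding a new center strictly lowers the error, so the centers of a minimizer are distinct. Each free center is the centroid of its Voronoi interval, and each interior boundary is a midpoint. In particular, all nodes are distinct.

On each interval between consecutive nodes, let $s$ be the $t$-coordinate of its boundary end, and put
\[
z(t)=X'(t)\int_s^t\frac{y}{X'},\qquad\text{so that}\quad z'=az+y.
\]
Then $z=0$ at the boundaries and $z<0$ elsewhere. Since $y/X'=Z^{-3}(X-p_i)f(X)X'$, the centroid conditions say that $z$ is continuous. The midpoint conditions say that $y^2$ is continuous. Hence $h=(y^2-2z)^{1/2}$ is positive and continuous.

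The ratio $Y=y/h$ lies in $[-1,1]$. It vanishes at a center and equals $-1$ and $1$ at the boundaries to its left and right. Put $\omega=1/h$, and put $\theta=\sigma+j+Y$ on the intervals adjacent to the center $x_j$. Then $\theta$ is continuous and has the stated endpoint values. We compute
\[
hh'=-a(y^2+z),\qquad y^2+z=\tfrac12(3y^2-h^2)=h^2G'(\theta).
\]
This gives the equation for $\omega$, and then
\[
\theta'=(y\omega)'=\omega-aY+aYG'(\theta)=\omega+3aG(\theta).
\]
Moreover, $(yz)'=y^2+z$ and $yz$ vanishes at every node. Thus $3\int y^2=\int h^2$, which is \eqref{value}.

Now hold the nodes fixed in the variable $t$ and vary $a$ in the direction $\delta$. The variation $\dot y$ vanishes at the centers and satisfies $\dot y'=-a\dot y-\delta y$. Hence $(\dot yz)'=y\dot y-\delta yz$, and $\dot yz$ vanishes at every node. The variation of $3\int y^2$ is therefore
\[
6\int\delta yz=6\int\delta\,G(\theta)\omega^{-3}.
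\]
With these fixed nodes, $3\int y^2$ is a smooth majorant of $\lambda_N(a+\tau\delta)^{-2}$ that touches it at $\tau=0$. This proves \eqref{deriv}.
\end{proof}

The estimates below all use one identity. Let $\Phi$ be a Lipschitz $2$-periodic function of mean zero, and let $\Psi$ be its primitive of mean zero. For $b\in H^1$ and real $p$, equation \eqref{ode} gives
\begin{equation}\label{ibp}
b\,\omega^{-p}\Phi=\big(b\,\omega^{-p-1}\Psi\big)'-\omega^{-p-1}\big(b'\Psi-(p+1)abG'\Psi+3abG\Phi\big).
\end{equation}
Here and below, periodic functions are evaluated at $\theta(t)$ unless another argument is shown. We put $G_0=G$ and let $G_{i+1}$ be the primitive of $G_i$ of mean zero. Thus $G_i$ is odd for even $i$ and even for odd $i$.

\begin{lemma}\label{basic}
Let $\|a\|_2\le\rho$. With $C$ depending only on $\rho$, for all $N\ge1$,
\[
C^{-1}N\le\omega\le CN,\qquad|\omega-N|+|\lambda_N-N|\le C\|a\|_2,\qquad|\theta-\sigma-Nt|\le C\|a\|_2/N.
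\]
\end{lemma}

\begin{proof}
We have $|(\log\omega)'|\le|a|$. By \eqref{value}, $\lambda_N$ lies between the extreme values of $\omega$. So \eqref{crude} gives the first bound. By \eqref{ibp},
\[
(\log\omega)'=aG'=(aG/\omega)'-\omega^{-1}(a'G+2a^2GG').
\]
Both $G$ and $GG'$ have mean zero. A second use of \eqref{ibp} shows that the integral of the last term over $[0,t]$ is $O(\|a\|_2N^{-2})$. Thus $\omega=\Omega+aG+O(\|a\|_2/N)$ for a constant $\Omega$.

Also $\int_0^taG=O(\|a\|_2/N)$ by \eqref{ibp}. Hence $\theta=\sigma+\Omega t+O(\|a\|_2/N)$. Taking $t=1$ gives $\Omega=N+O(\|a\|_2/N)$, and the remaining bounds follow.
\end{proof}

\section{Quantization errors as coordinates}\label{sec4}

Define sequences $\Lambda(a)$, $T\delta$ and $R(a)$ by
\[
\Lambda(a)_N=\lambda_N(a)-N,\qquad(T\delta)_N=d_N(0;\delta)=-3\int_0^1\delta(t)G(\sigma+Nt)\,dt,\qquad\Lambda=T+R.
\]
We regard them as sine coefficients of functions, as in \eqref{seq}.

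\begin{lemma}\label{linear}
For every $m\ge1$, the operators $T$ and $\Pi T+I-\Pi$ are isomorphisms of $H^m$. The constant function $1$ satisfies $T1=(-1)^\sigma\,3\pi/16$.
\end{lemma}

\begin{proof}
From $G(\theta)=6\sum_{k\ge1}(-1)^k(\pi k)^{-3}\sin(\pi k\theta)$ we obtain
\[
(T\delta)_N=-\frac{18}{\pi^3}\sum_{k\ge1}\frac{(-1)^{k(\sigma+1)}}{k^3}\,\delta_{kN}.
\]
By \eqref{seq}, each map $(\delta_N)\mapsto(\delta_{kN})$ has norm at most one on $H^m$. Since $\sum_{k\ge2}k^{-3}<1$, a Neumann series inverts $T$. The same argument inverts $\Pi T=\Pi T\Pi$ on the range of $\Pi$.

The function $1$ has coefficients $2/(\pi N)$ for odd $N$ and $0$ for even $N$. The last assertion follows from $\sum_{k\text{ odd}}k^{-4}=\pi^4/96$.
\end{proof}

\begin{lemma}\label{lip}
Let $\|a\|_2,\|\tilde a\|_2\le\varepsilon\le\rho$. With $C$ depending only on $\rho$, for all $N\ge1$,
\[
\Big|R(a)_N-R(\tilde a)_N-\frac1{5N}\int_0^1(a^2-\tilde a^2)\Big|\le\frac{C\varepsilon\|a-\tilde a\|_1}{N^2}.
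\]
In particular, $\|R(a)-R(\tilde a)\|_1\le C\varepsilon\|a-\tilde a\|_1$.
\end{lemma}

\begin{proof}
By \eqref{ibp},
\[
\int_0^1\delta G\omega^{-3}=\big[\delta\omega^{-4}G_1\big]_0^1-\int_0^1\delta'\omega^{-4}G_1+\int_0^1a\delta\omega^{-4}(4G'G_1-3G^2).
\]
Multiply by $-3\lambda_N^3$. Lemma~\ref{basic} gives $\lambda_N^3\omega^{-4}=N^{-1}+O(\varepsilon N^{-2})$ and $G_1(\theta)=G_1(\sigma+Nt)+O(\varepsilon/N)$. So the first two terms contribute $(T\delta)_N+O(\varepsilon\|\delta\|_1N^{-2})$.

The mean of $G^2$ is $2/105$, and the mean of $G'G_1$ is $-2/105$. Hence $4G'G_1-3G^2$ has mean $-2/15$. Applying \eqref{ibp} to its part of mean zero, we get
\[
d_N(a;\delta)=(T\delta)_N+\frac2{5N}\int_0^1a\delta+O(\varepsilon\|\delta\|_1N^{-2}).
\]
By \eqref{crude}, $\lambda_N$ is Lipschitz along the segment from $\tilde a$ to $a$. Integrating the last formula along it, with $\delta=a-\tilde a$, proves the first assertion. The second follows from \eqref{seq}, since $(1/N)\in\ell^2$.
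\end{proof}

The next lemma shows that $R$ gains a derivative. In view of \eqref{seq}, we must bound a remainder and also show that no even power of $1/N$ occurs.

\begin{lemma}\label{smooth}
For every $m\ge2$, the map $R$ takes bounded subsets of $H^m$ to bounded subsets of $H^{m+1}$.
\end{lemma}

\begin{proof}
Let $\|a\|_m,\|\delta\|_m\le\rho$. We show that $(d_N(a;\delta)-d_N(0;\delta))_N$ is bounded in $H^{m+1}$, whichever minimizers are chosen. This suffices, because
\[
R(a)_N=\int_0^1\big(d_N(\tau a;a)-d_N(0;a)\big)\,d\tau.
\]
All bounds below depend only on $m$ and $\rho$. We fix the parity of $N$. We may take $N$ large, since each individual term is bounded.

Write $O_k$ for a sequence of functions $e_N(t)$, or of numbers, with
\[
\sup_t\sum_NN^{2k}|e_N(t)|^2\le C.
\]
A term $O(N^{-k-1})$ is $O_k$, and a term $O_k$ is $O(N^{-k})$. By Minkowski's inequality, if $e_N$ is $O_k$ and $b$ is bounded in $L^1$, then $\int_0^tbe_N$ is $O_k$.

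Let $\cS(j,s)$ consist of sums of boundedly many products $b(t)\Phi(\theta)$, with $b$ and $\Phi$ independent of $N$. Here $b$ is bounded in $H^s$, where $H^0=L^2$, and $\Phi$ is $2$-periodic, has bounded Lipschitz norm, and satisfies $\Phi(-\theta)=(-1)^j\Phi(\theta)$. Means are taken in $\theta$. For odd $j$, the functions $\Phi$ have mean zero and vanish at the integers $\theta(0)$ and $\theta(1)$. We shall use the estimate
\begin{equation}\label{bessel}
\int_0^tF=O_0\qquad\text{if $F\in\cS(j,0)$ has mean zero.}
\end{equation}
To prove it, replace $\theta(s)$ by $\sigma+Ns$, at a cost $O(1/N)$. Expand each $\Phi$ in its absolutely convergent Fourier series. For each $k\ne0$, apply Bessel's inequality to the functions $e^{i\pi kNs}$, $N\ge1$, on $[0,2]$.

\smallskip
\emph{Step 1: an expansion of $\omega$.} We claim that for $0\le j\le m$,
\[
(\log\omega)'=\Big(\sum_{i=1}^j\omega^{-i}F_i\Big)'+\omega^{-j}E_j,
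\]
where $F_i\in\cS(i,m+1-i)$, and $E_j\in\cS(j,m-j)$ has mean zero. Start with $E_0=aG'$. By \eqref{ibp},
\[
\omega^{1-j}E_{j-1}=(\omega^{-j}F)'+\omega^{-j}E,\qquad F\in\cS(j,m+1-j),\quad E\in\cS(j,m-j).
\]
Let $c(t)$ be the mean of $E$, which is zero for odd $j$, and put $\tilde c(t)=\int_0^tc$. Then $\omega^{-j}c=(\omega^{-j}\tilde c)'+j\omega^{-j}\tilde caG'$. So we may take $F_j=F+\tilde c$ and $E_j=E-c+j\tilde caG'$. This proves the claim, with $F_1=aG$.

Integrate the case $j=m$, using \eqref{bessel} and $\omega=N+O(1)$. For some numbers $\Omega=N+O(1)$,
\[
\log(\omega/\Omega)=\sum_{i=1}^m\Omega^{-i}(\omega/\Omega)^{-i}F_i+O_m.
\]
Repeated substitution gives, for each fixed $p$,
\begin{equation}\label{omega}
(\omega/\Omega)^p=1+\sum_{i=1}^m\Omega^{-i}U_{p,i}+O_m,\qquad U_{p,i}\in\cS(i,m+1-i),\quad U_{p,1}=paG.
\end{equation}
Indeed, $U_{p,i}$ is a linear combination of products $F_{i_1}\cdots F_{i_l}$ with $i_1+\dots+i_l=i$, and $H^s$ is an algebra for $s\ge1$. At $t=0$ and $t=1$, only even $i$ contribute to \eqref{omega}.

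\smallskip
\emph{Step 2: expansions of integrals.} For $F\in\cS(j,s)$ with $0\le s\le m$, we claim that
\begin{equation}\label{integrals}
\int_0^1(\omega/\Omega)^pF=\sum_{\substack{0\le i\le s\\ i\equiv j\ (2)}}c_i\Omega^{-i}+O_s,
\end{equation}
with bounded constants $c_i$. For $s=0$ this follows from \eqref{bessel}.

For $s\ge1$, insert \eqref{omega}. The terms with $i>s$ are $O_s$. Those with $1\le i\le s$ are covered by induction, since $FU_{p,i}\in\cS(j+i,s-i)$. It remains to treat $\int_0^1F$. The mean of $F$ contributes a constant, which is zero for odd $j$. Apply \eqref{ibp}, with $p=0$, to the rest. We obtain $\int_0^1\omega^{-1}\tilde F$ with $\tilde F\in\cS(j+1,s-1)$, again covered by induction, and boundary terms $[b\omega^{-1}\Psi]_0^1$. These vanish for even $j$. For odd $j$ they expand in odd powers of $1/\Omega$, by \eqref{omega}. This proves \eqref{integrals}.

Since $N=\int_0^1(\omega+3aG)$, it follows that $N/\Omega$ is an even polynomial in $1/\Omega$ with constant term $1$, plus $O_m$. By inversion, $\Omega/N$ is an even polynomial in $1/N$ with constant term $1$, plus $O_m$. Hence \eqref{omega} and \eqref{integrals} hold with $N$ in place of $\Omega$, with new coefficients and the same $U_{p,1}$. From now on we use them in this form. By \eqref{value},
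\begin{equation}\label{even}
(\lambda_N/N)^3=1+\sum_{2\le2i\le m}c_i'N^{-2i}+O_m.
\end{equation}

\smallskip
\emph{Step 3: the phase.} Since $m\ge2$, we have $\theta'-N=4aG+N^{-1}U_{1,2}+O_1$. Integrate, applying \eqref{ibp} to $4aG$. For some $F\in\cS(0,0)$,
\[
\theta-\sigma-Nt=N^{-1}\big[4aG_1\big]_0^t+N^{-1}\int_0^tF+O_1.
\]
Separating the mean of $F$ and using \eqref{bessel}, we find
\begin{equation}\label{theta}
\theta-\sigma-Nt=N^{-1}\chi+O_1,\qquad\chi\in\cS(0,1).
\end{equation}

\smallskip
\emph{Step 4: the derivative.} Put $\Phi_i=3GG_i-(4+i)G'G_{i+1}$, which has parity $(-1)^i$. Applying \eqref{ibp} $m$ times gives
\begin{align*}
\int_0^1\delta G\omega^{-3}={}&\sum_{i=0}^{m-1}(-1)^i\Big(\big[\delta^{(i)}\omega^{-4-i}G_{i+1}\big]_0^1-\int_0^1\omega^{-4-i}a\delta^{(i)}\Phi_i\Big)\\
&+(-1)^m\int_0^1\delta^{(m)}\omega^{-3-m}G_m.
\end{align*}
Multiply by $N^3$. Call a sequence \emph{good} if it is an odd polynomial in $1/N$ with bounded coefficients, plus $O_{m+1}$.

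The boundary terms vanish for odd $i$, and are good for even $i$ by \eqref{omega}. The integrals in the sum are good by \eqref{integrals}, since $a\delta^{(i)}\Phi_i\in\cS(i,m-i)$ and the prefactor is $N^{-1-i}$. For the last integral, \eqref{omega} and \eqref{theta} give
\[
(\omega/N)^{-3-m}G_m(\theta)=G_m(\sigma+Nt)+N^{-1}\big(\chi G_{m-1}-(3+m)aGG_m\big)+O_1.
\]
The product of $\delta^{(m)}$ and the expression in parentheses lies in $\cS(m,0)$. Its integral is a constant plus $O_0$, and the constant vanishes for odd $m$. Therefore
\[
N^3\int_0^1\delta G\omega^{-3}=(-N)^{-m}\int_0^1\delta^{(m)}(t)G_m(\sigma+Nt)\,dt+\text{a good sequence}.
\]
Multiplication by \eqref{even} preserves this form, because it changes the first term by $O(N^{-m-2})$. The first term does not depend on $a$. Thus $d_N(a;\delta)-d_N(0;\delta)$ is good for each parity of $N$, and \eqref{seq} completes the proof.
\end{proof}

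We use the Leray--Schauder invariance of domain theorem \cite[Chapter~2]{De}: if $K$ is a continuous compact map on an open subset of a Banach space and $I+K$ is injective, then $I+K$ is an open map.

\begin{lemma}\label{inverse}
Let $\mathcal B$ be an open ball in $H^2$, and let $F=T_0+R_0$. Suppose that $T_0$ is an isomorphism of every $H^m$, that $R_0$ has the property in Lemma~\ref{smooth}, and that
\[
\|T_0^{-1}(R_0(a)-R_0(\tilde a))\|_1\le\tfrac12\|a-\tilde a\|_1\qquad(a,\tilde a\in\mathcal B).
\]
Then $F$ maps $\mathcal B$ homeomorphically onto an open subset of $H^2$. It restricts to a homeomorphism, for the $C^\infty$ topology, between the smooth elements of $\mathcal B$ and those of $F(\mathcal B)$.
\end{lemma}

\begin{proof}
The inequality makes $F$ injective. On $\mathcal B$, the map $T_0^{-1}R_0$ is continuous into $H^1$ and bounded in $H^3$. By interpolation and Rellich's theorem, it is continuous and compact into $H^2$. Invariance of domain gives the first assertion.

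By induction on $m$, the identity $a=T_0^{-1}(F(a)-R_0(a))$ shows that a subset of $\mathcal B$ is bounded in $H^m$ if and only if its image is. Convergence in $H^2$ together with boundedness in every $H^m$ implies convergence in $C^\infty$. This gives the second assertion.
\end{proof}

We can now prove the main theorem. Note that $\Pi\Lambda(a)$ records exactly the numbers $\lambda_{2n}(a)$.

\begin{theorem}\label{main}
Fix $\sigma\in\{0,1\}$. There is an open ball $\cU$ about $0$ in $H^2$ with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda$ maps $\cU$ homeomorphically onto an open neighborhood $\cV$ of $0$ in $H^2$. It restricts to a homeomorphism, for the $C^\infty$ topology, between the smooth elements of $\cU$ and those of $\cV$.
\item[(ii)] $\Pi\Lambda$ maps $\cU\cap\Pi H^2$ homeomorphically onto a neighborhood of $0$ in $\Pi H^2$.
\end{enumerate}
The following statements require no smallness.
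\begin{enumerate}
\item[(iii)] On each ball in $H^2$, the shape $a$ is determined by $\Lambda(a)$ and the values of finitely many continuous linear functionals of $a$.
\item[(iv)] Let $a_0$ be smooth and $k\ge1$. Every $C^\infty$ neighborhood of $a_0$ contains a compact set of smooth shapes, of topological dimension at least $k$, on which $\Pi\Lambda$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{linear}--\ref{smooth}, Lemma~\ref{inverse} applies on a small ball $\cU$ to $\Lambda=T+R$. This proves (i). After shrinking $\cU$, it also applies to
\[
\Pi\Lambda+I-\Pi=(\Pi T+I-\Pi)+\Pi R.
\]
This map leaves $(I-\Pi)a$ unchanged, which proves (ii).

For $b\in H^1$, let $J_Mb$ be the affine function with the same endpoint values as $b$, plus the first $M$ terms of the sine series of the difference. The range of $J_M$ has dimension $M+2$ and consists of smooth functions. On the ball $\mathcal B=\{\|a\|_2<\rho\}$, Lemma~\ref{lip} gives
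\[
\|(I-J_M)(R(a)-R(\tilde a))\|_1\le C(\rho)M^{-1/2}\|a-\tilde a\|_1.
\]
For large $M$, Lemma~\ref{inverse} therefore applies on $\mathcal B$ to
\[
\Lambda_M=T+(I-J_M)R=(I-J_M)\Lambda+J_MT.
\]
So $\Lambda(a)$ and $J_MTa$ determine $a\in\mathcal B$. This proves (iii).

For (iv), take $\rho>\|a_0\|_2$. Choose a space of dimension $M+2+k$ consisting of smooth functions $g$ with $\Pi g=0$. For $g$ in a small closed ball of this space, put
\[
a_g=\Lambda_M^{-1}(\Lambda_M(a_0)+g).
\]
This embeds the ball in any prescribed $C^\infty$ neighborhood of $a_0$, and
\[
\Pi\Lambda(a_g)=\Pi\Lambda_M(a_0)+\Pi J_MR(a_g).
\]
A continuous map from a compact metric space of dimension $d$ into $\R^e$ has a fiber of dimension at least $d-e$ \cite[Theorem~VI~7]{HW}. Applying this to $g\mapsto J_MR(a_g)$ proves (iv).
\end{proof}

\section{Distributions and constraints with the same errors}\label{sec5}

We begin with unconstrained errors, so $\sigma=1$. In this section a \emph{density} is a weight of total mass one on some interval $[0,L]$. Densities are compared through the pairs $(a,Z)$ of Note~\ref{shape}.

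\begin{theorem}\label{dens}
Let $\cU$ and $\cV$ be as in Theorem~\ref{main}.
\begin{enumerate}
\item[(i)] For every $Q>0$ and $g\in\cV$, exactly one density with shape in $\cU$ satisfies
\[
V_n=\frac{4Q}{(2n+g_{2n})^2},\qquad V_n^*=\frac{4Q}{(2n-1+g_{2n-1})^2}\qquad(n\ge1).
\]
It is smooth if and only if $g$ is smooth. Every density with shape in $\cU$ arises in this way.
\item[(ii)] Two symmetric densities with shapes in $\cU$ and the same errors $(V_n)$ coincide.
\item[(iii)] For every $k$, every $C^\infty$ neighborhood of a smooth density contains a family of smooth densities, of topological dimension at least $k$, whose members have the same errors $(V_n)$ as one another.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{VW}, \eqref{lambda} and Lemma~\ref{basic}, $\lim n^2V_n=Z^3/12$. Thus knowing $(V_n)$ is equivalent to knowing $Z$ and $\Pi\Lambda(a)$. Knowing both sequences is equivalent to knowing $Z$ and $\Lambda(a)$. Now apply Note~\ref{shape} and Theorem~\ref{main}.
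\end{proof}

\begin{corollary}\label{zoll}
The smooth densities with shape in $\cU$ that satisfy
\[
V_n=\frac1{12n^2}\qquad\text{for every }n\ge1
\]
correspond bijectively to the smooth functions $g\in\cV$ with $g(1-t)=g(t)$. Only $g=0$ gives the uniform density. Some of these densities are strictly decreasing.
\end{corollary}

\begin{proof}
Take $Q=1/12$ in Theorem~\ref{dens}. All the coefficients $g_{2n}$ vanish exactly when $g$ is symmetric.

Let $g$ be the constant $s\,T1$, and let $s\to0$. Then $\|a\|_2\to0$ and $a=s-T^{-1}R(a)$. Lemma~\ref{lip} gives $\|R(a)\|_1=o(\|a\|_1)$. Hence
\begin{equation}\label{const}
a=s+o(s)\quad\text{uniformly on }[0,1].
\end{equation}
For small $s>0$ we have $a>0$, and then $f'<0$ by \eqref{recover}.
\end{proof}

We next keep the distribution uniform and vary the constraint. Now $\sigma=0$, and constraints are compared through their functions $D$.

\begin{theorem}\label{constr}
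Let $P$ be uniform on $[0,L]\times\{0\}$.
\begin{enumerate}
\item[(i)] Let $L=2$. There are infinitely many smooth arcs issuing from $O$, none contained in a line, such that
\[
V_n=1+\frac1{12n^2}\qquad\text{for every }n\ge1.
\]
They can be taken arbitrarily $C^\infty$-close to the lower half of $OB$.
\item[(ii)] Suppose that two constraints are symmetric about the line $x=L/2$, have weights with shapes in $\cU$, and have the same errors $(V_n)$. Then each point of the segment is at the same distance from both.
\item[(iii)] For every $k$, every $C^\infty$ neighborhood of a regular arc contains a family of regular arcs, of topological dimension at least $k$, whose members have the same errors $(V_n)$ as one another.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{recip}, knowing $(V_n)$ is equivalent to knowing $\int_0^LD$ together with the data $Z$ and $\Pi\Lambda(a)$ of the weight $w$.

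In (ii), Theorem~\ref{main}(ii) therefore determines $w$, and hence $D''$. Symmetry and $\int D$ then determine $D$.

For (iii), take the shapes given by Theorem~\ref{main}(iv), keeping $Z$ and $L$ fixed. Solve $D''=2(1-w)$, keeping $D'(0)$ and $\int D$ fixed. The strict inequalities defining a regular arc persist.

For (i), let $g\in\cV$ be smooth and symmetric. Let $w$ be the weight on $[0,2]$ with shape $\Lambda^{-1}(g)$ and $Z^3=2$. Solve $D''=2(1-w)$ with $D(0)=D'(0)=0$. For $g=0$ we get $w=1/4$ and $D=3x^2/4$, and $S_D$ is the lower half of $OB$.

For $g$ small in $C^\infty$, the function $\kappa=D/x^2$ is smooth and close to $3/4$, and
\[
D-\tfrac14D'^2=x^2\big(\kappa-(\kappa+\tfrac12x\kappa')^2\big).
\]
The last factor is close to $3/16$. So \eqref{arc} is a smooth arc issuing from $O$, whose first coordinate has derivative $w>0$. Since $\lambda_{2n}=2n$, Proposition~\ref{recip} gives
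\[
V_n=V_\infty+\frac1{12n^2},\qquad V_\infty=\frac12\int_0^2(2-x)^2(1-w(x))\,dx.
\]

It remains to arrange $V_\infty=1$. For $g=s\,T1$, the argument for \eqref{const} applies also when $\sigma=0$. By \eqref{recover},
\[
w(x)=\tfrac14-\tfrac38s(x-1)+o(s),\qquad V_\infty=1-\tfrac14s+o(s).
\]
Fix a small $s_0>0$. Let $\tilde g\ne0$ be any sufficiently small smooth symmetric function with $\int_0^1\tilde g=0$. By continuity, $V_\infty-1$ has opposite signs at $g=\tilde g\pm s_0T1$. Hence it vanishes at $g=\tilde g+s\,T1$ for some $|s|<s_0$.

Different choices of $\tilde g$ give different weights, none of them constant. A straight arc of the form \eqref{arc} has $D$ quadratic and $w$ constant. So the arcs obtained are distinct and curved.
\end{proof}

\begin{remark}\label{atom}
For $S=OB\cup AB$, the distribution $1-D''/2$ is the measure $\frac14\,dx+\frac32\delta_1$. The atom reflects the two nearest points of $(1,0)$. Our estimates do not cover atoms, and we do not decide whether the full error sequence in \cite{BCDRV} determines the distance function of this constraint.
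\end{remark}

\section{Rigidity for log-concave distributions}\label{sec6}

We return to unconstrained errors, and now allow unbounded support.

\begin{theorem}\label{lc}
Let $f$ be a log-concave probability density on $\R$, and put $Q=\frac1{12}(\int f^{1/3})^3$. Then $V_n\le Qn^{-2}$ for every $n\ge1$. If equality holds for one $n$, then $f$ is uniform on an interval. Consequently, a log-concave density with $V_n=1/(12n^2)$ for all $n$ is uniform on an interval of length one.
\end{theorem}

\begin{proof}
Split the support into $n$ intervals, on each of which $f^{1/3}$ has integral $\ell=n^{-1}\int f^{1/3}<\infty$. We show that one center on each interval gives a contribution of at most $\ell^3/12$.

Parametrize the interior of one interval by $X(t)$, $0<t<\ell$, with $X'=f(X)^{-1/3}$. Since $f^{-1/3}$ is convex, $a=X''/X'=(f^{-1/3})'(X)$ is nondecreasing. Put
\[
\tau(\alpha)=-\frac1\alpha\log\frac{1+e^{-\alpha\ell}}2,\qquad\tau(0)=\frac\ell2.
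\]
This function is continuous and takes values in $(0,\ell)$. It is decreasing, by the monotonicity of power means. So $t-\tau(a(t))$ is increasing, negative near $0$ and positive near $\ell$. Hence there are $t_0\in(0,\ell)$ and $\alpha\in[a(t_0-),a(t_0+)]$ with $t_0=\tau(\alpha)$.

Place the center at $X(t_0)$. Its contribution is $\int_0^\ell y^2$, where $y=(X-X(t_0))/X'$. Since $(a-\alpha)y\ge0$, we have $y'=1-ay\le1-\alpha y$ almost everywhere. Comparison on each side of $t_0$ gives $|y|\le|y_\alpha|$, where
\[
y_\alpha(t)=\frac{1-e^{-\alpha(t-t_0)}}\alpha,\qquad y_0(t)=t-t_0.
\]
For $\alpha=0$ we have $\int_0^\ell y_0^2=\ell^3/12$. For $\alpha\ne0$, put $v=\alpha\ell/2$. Using $t_0=\tau(\alpha)$, we find
\[
\int_0^\ell y_\alpha^2=\frac{\ell^3}4\cdot\frac{v-\tanh v}{v^3}<\frac{\ell^3}{12}.
\]
Summing over the intervals proves the inequality.

Equality forces $\alpha=0$ and $y=y_0$ on each interval, so $a=0$ almost everywhere. Then $f$ is constant on each interval, and by continuity on the interior of its support. The last assertion follows from Zador's theorem, which gives $n^2V_n\to Q$ for every density with a finite moment of order greater than two \cite[Theorem~6.2]{GL}.
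\end{proof}

\begin{remark}
For symmetric log-concave densities, the case $n=1$ of the inequality follows from the moment--entropy inequality of Madiman, Nayar and Tkocz \cite{MNT}. For the standard Gaussian distribution, Theorem~\ref{lc} gives $\sup_nn^2V_n=\pi\sqrt3/2$, the value conjectured on numerical grounds in functional quantization (see \cite{LPW}). Corollary~\ref{zoll} shows that, in the characterization of the uniform distribution, log-concavity cannot be replaced by smoothness and monotonicity.
\end{remark}

\end{document}
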